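# Exact Minimax Risk for Multivariate Longitudinal Mean Curves of Unequal Sobolev Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

For multivariate longitudinal data, Xiang, Qiu and Pu (2013) derived the bias and covariance of a local polynomial estimator whose bandwidths are all of one order. We determine the asymptotic minimax risk over all estimators. Each mean curve lies in its own Sobolev ball of integer order, the target is a fixed linear transform of the curves or of their derivatives, and the loss is integrated squared error. We assume fixed numbers of visits and responses, observation intensities bounded above and below, and errors with bounded fourth moments and a continuous nonsingular covariance. We construct an estimator that attains the minimax risk, constant included, without knowing the orders, the radii, the covariance or the design distribution. When pairs of visit times have square-integrable densities, apart from ties and lags on a fixed rational grid, we give a variational formula for the constant. The formula quantifies how much one response can borrow from the others. The first stage of the method also gives pointwise improvements of local polynomial smoothing.

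**Keywords:** Adaptive Estimation, Longitudinal Data, Multivariate Regression, Pinsker Constant.

## 1 Introduction

A longitudinal study usually records several outcomes at each visit. The errors are then correlated both between visits and between outcomes, and either kind of correlation may help in estimating the mean curves. This paper asks how much accuracy can be gained from them, and how to gain all of it.

An example is the Framingham data analyzed by Xiang, Qiu and Pu (2013), hereafter XQP, in which two blood pressures, cholesterol and glucose were followed over age. Such curves need not be equally smooth. The main result of XQP, their Proposition 1, expands the conditional bias and covariance of a multivariate local polynomial estimator of the curves and their derivatives. It requires all bandwidths to be of the same order, which excludes the rate-optimal choices for curves of different smoothness. The estimator gives no weight to visits outside the smoothing window, and there is no lower bound against which to judge it.

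For a scalar response, Wang (2003) and Lin et al. (2004) showed that visits outside the window can reduce the variance. Chen and Jin (2005) introduced the weights that XQP extend, and Chen, Fan and Jin (2008) obtained pointwise minimax efficiency among linear smoothers. For vector responses, Welsh and Yee (2006) computed biases and variances of local smoothers, and Wang, Guo and Brown (2000) showed that joint spline fits can have smaller posterior variances than separate fits. The minimax results of Cai and Yuan (2011), Gupta and Sriperumbudur (2026) and Patilea and Saidi (2026) concern rates.

Exact constants over all estimators go back to Pinsker (1980). They were obtained for regression with independent scalar errors by Nussbaum (1985) and Efromovich and Pinsker (1996). The closest multivariate result is that of Matsuda (2022), who proved sharp adaptation in a vector sequence model with identity noise covariance, a single ellipsoid and a common order of smoothness. For intersections of ellipsoids and known Gaussian noise, Juditsky and Nemirovski (2018) showed that a linear estimator is minimax up to a logarithmic factor. We know of no earlier exact constant for correlated responses of unequal smoothness in longitudinal data.

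In this paper we find that constant, for curves and derivatives, and attain it adaptively, under conditions (C1)–(C3) below. Responses may be missing with probabilities that depend on the visit times. We also show that refitting the XQP estimator to our first-stage curve preserves its bias, up to a negligible term, and does not increase its asymptotic covariance. Section 2 describes the method and Section 3 states the results. Section 4 evaluates the constants in examples, and Section 5 discusses limitations. All proofs are in the appendix.

## 2 Proposed Method

Subject $i$ has visit times $t_{i1},\dots,t_{iJ}\in[0,1]$. Response $l\in\{1,\dots,q\}$ is recorded at visit $j$ if $\delta_{ijl}=1$. The times and indicators together form the design $x_i$.

Let $\mathbb H=L^2([0,1];\mathbb R^q)$. For $g\in\mathbb H$, let $g[x_i]$ be the vector of the values $g_l(t_{ij})$ with $\delta_{ijl}=1$. The subjects are independent and identically distributed, and their recorded responses satisfy

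$$Y_i=m[x_i]+\varepsilon_i,\qquad E(\varepsilon_i\mid x_i)=0,\qquad \mathrm{Cov}(\varepsilon_i\mid x_i)=V(x_i),\qquad i=1,\dots,n. \tag{1}$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for $L^2$ and operator norms.

Let $W^b$ be the $L^2$ Sobolev space of order $b$ on $[0,1]$, with no boundary conditions. Given positive integers $\boldsymbol\beta=(\beta_1,\dots,\beta_q)$ and positive numbers $Q_0$ and $Q=(Q_1,\dots,Q_q)^T$, put

$$\mathbb W=\prod_l W^{\beta_l},\qquad a_l(g)=\|g_l^{(\beta_l)}\|^2,$$

$$\Theta=\{m\in\mathbb W:\ a_l(m)\le Q_l,\ \|m_l\|^2\le Q_0\text{ for all }l\}.$$

Fix an integer $k\ge0$ and a nonzero matrix $L$ with $q$ columns. The target is

$$Tm=Lm^{(k)}.$$

This covers a single curve, a contrast of curves, and the whole vector. Let $\beta$ be the smallest $\beta_l$ among the nonzero columns of $L$. We assume $\beta>k$.

Split the subjects into a pilot sample of size $\lceil n/\log n\rceil$, $\lceil\log^2n\rceil$ validation groups of size $\lceil n/\log^3n\rceil$ each, and a main sample containing the rest. The estimator is built in four steps.

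**Step 1: covariance.** In the pilot sample, fit each response by its averages over $\lceil n^{1/3}\rceil$ equal time bins, and let $\tilde\varepsilon_i$ be the residuals. For $0\le d\le\log\log n$, a *cell of level $d$* consists of the designs with given indicators whose time vector lies in a given dyadic cube of side $2^{-d}$.

To define $\widehat V(x)$, take the smallest cell that contains $x$ and at least $n^{2/3}$ pilot designs. Average $\tilde\varepsilon_i\tilde\varepsilon_i^T$ over this cell, and clip the eigenvalues to $[1/\log n,\log n]$. If there is no such cell, use the identity matrix.

**Step 2: a finely binned fit.** Let $\mathbb H_N\subset\mathbb H$ be the step functions on $N=\lceil n^{2/3}\rceil$ equal bins. Let $Z$ be the minimum norm solution of

$$\min_{g\in\mathbb H_N}\ \sum_{i\in\text{main}}(Y_i-g[x_i])^T\widehat V(x_i)^{-1}(Y_i-g[x_i]). \tag{2}$$

The quadratic part of (2) defines an operator on $\mathbb H_N$. Let $\widehat\Gamma$ be its Moore–Penrose inverse, extended by zero to $\mathbb H$.

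**Step 3: joint smoothing.** Call a Hilbert–Schmidt operator $F$ *feasible for* $(\boldsymbol\beta,\lambda)$ if

$$\|Tg-Fg\|^2\le\sum_l\lambda_la_l(g)\qquad\text{for all }g\in\mathbb W. \tag{3}$$

Let $\widehat F_{\boldsymbol\beta,\lambda}$ be the feasible operator that minimizes

$$\mathrm{tr}\big[F\{\widehat\Gamma+(n\log n)^{-1}\mathrm{Id}\}F^*\big]. \tag{4}$$

For positive $\lambda$ the feasible set is closed, convex and, by (A.1), nonempty. The minimizer therefore exists and is unique.

Let $\boldsymbol\beta$ range over the vectors in $\{1,\dots,\lceil\log n\rceil\}^q$ with $\beta>k$. Let each $\lambda_l$ range over the numbers $n^{-1}(1+1/\log n)^j\le2$, $j=0,1,\dots$. Let $\mathcal L$ be the linear span of all the curves $\widehat F_{\boldsymbol\beta,\lambda}Z$, and $\Pi_{\mathcal L}$ the orthogonal projection onto it. Then $\dim\mathcal L=O(\log^{3q}n)$.

**Step 4: validation.** In each validation group, compute the fit $Z'$ as in (2), with the identity in place of $\widehat V$. For $k<b\le\lceil\log n\rceil$, let $S_b$ project onto piecewise polynomials of degree less than $b$ on $\lceil n^{1/(2b)}\rceil$ equal intervals. Piecewise smooth functions are always differentiated piece by piece. Say that $f\in\mathcal L$ is *accepted at level $b$* if

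$$\|f-\Pi_{\mathcal L}TS_bZ'\|\le n^{-(b-k)/(2b+1)}/\log n \tag{5}$$

in more than half of the groups.

Choose, by any measurable rule, an $f$ accepted at all levels $k+1,\dots,\hat b$, with $\hat b$ as large as possible. If there is none, take $f=0$. Our estimator $\widehat\theta$ is the projection of $f$ onto the ball of radius $n$.

Several ingredients are borrowed. Horowitz, Klemelä and Mammen (2006) used an undersmoothed fit as data for a second smoother. The constraint (3) and the Bayesian dual of the resulting convex program are due to Juditsky and Nemirovski (2018). Step 4 combines linear aggregation (Nemirovski, 2000), Lepski's (1990) comparison across scales, and the median-of-means device (Nemirovsky and Yudin, 1983).

## 3 Asymptotic Properties

The numbers $J$ and $q$, the design distribution and $V$ are fixed. We drop the subject index when convenient, and use the following conditions.

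**(C1)** For each $l$, the measure $\sum_j\Pr(t_j\in\cdot\,,\ \delta_{jl}=1)$ has a density bounded away from zero and infinity on $[0,1]$.

**(C2)** For each pattern of indicators, $V$ is a continuous positive definite function of the times on $[0,1]^J$. Also $E(|\varepsilon|^4\mid x)\le C_4$, where $C_4$ is large enough to admit Gaussian errors.

**(C3)** There is an integer $r\ge1$ such that, for all $j\ne j'$, the law of $(t_j,t_{j'})$ restricted to the event $\{r(t_j-t_{j'})\notin\mathbb Z\}$ has a square-integrable density.

With $r=1$, condition (C3) allows random visit times with ties. With $r>1$, it also allows visits at fixed lags after a random entry time. It is needed only for explicit formulas.

Define the information operator $\mathcal I$ on $\mathbb H$ by

$$\langle g,\mathcal Ig'\rangle=E\{g[x]^TV(x)^{-1}g'[x]\}.$$

By (C1) and (C2), both $\mathcal I$ and $\Gamma=\mathcal I^{-1}$ are bounded.

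Under (C3), we *fold* $g$ into the $\mathbb R^{qr}$-valued function with entries $g_l(z+d/r)$, where $0\le d<r$ and $0\le z<1/r$. Let $v^{jl,j's}$ be the entries of $V(x)^{-1}$, taken as zero if either response is missing. Let $A(z)$ be the $qr\times qr$ matrix whose $((l,d),(s,d'))$ entry is the density of the signed measure

$$\sum_{j,j'}E\big\{v^{jl,j's}\,1(t_j-d/r=t_{j'}-d'/r\in\cdot\,)\big\}. \tag{6}$$

For example, suppose that $r=1$ and that there are no ties or missing values. If $f_j$ is the density of $t_j$ and $(V^{-1})_{jj}$ is the $q\times q$ block for visit $j$, then

$$A(t)=\sum_jf_j(t)\,E\{(V^{-1})_{jj}\mid t_j=t\}. \tag{7}$$

Put $\mathbf L=L\otimes I_r$. For a positive definite $\Sigma$ and $\mu\in[0,\infty]^q$, define

$$\psi(\Sigma,\mu)=\min\Big\{\mathrm{tr}(F\Sigma F^T):\ |(\mathbf L-F)v|^2\le\sum_l\mu_l|v_l|^2\ \text{ for all }v=(v_1,\dots,v_q)\in(\mathbb R^r)^q\Big\},$$

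where $F$ is a matrix and $\infty\cdot0=0$. For $\lambda\in(0,\infty)^q$ and $\omega>0$, let

$$\mu_l(\lambda,\omega)=\begin{cases}0,&\beta_l<\beta,\\ \lambda_l\,\omega^{2(\beta-k)},&\beta_l=\beta,\\ \infty,&\beta_l>\beta,\end{cases}$$

$$\Psi(\lambda)=\frac1\pi\int_0^{1/r}\!\!\int_0^\infty\omega^{2k}\,\psi\{A(z)^{-1},\mu(\lambda,\omega)\}\,d\omega\,dz.$$

Finally, let $\gamma=2(\beta-k)/(2\beta+1)$ and

$$R_n=\inf_{\tilde\theta}\ \sup E\|\tilde\theta-Tm\|^2 .$$

The supremum is over $m\in\Theta$ and all error laws satisfying (1) and (C2). The infimum is over all estimators, including those that know $\Theta$, $V$ and the design distribution. Our main result is the following.

**Proposition 1** *Assume (C1) and (C2). For every $\boldsymbol\beta$ with $\beta>k$, and all positive $Q_0,\dots,Q_q$, the following statements hold.*

*(i) $R_n\asymp n^{-\gamma}$, and the estimator of Section 2 satisfies*

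$$\sup E\|\widehat\theta-Tm\|^2=\{1+o(1)\}R_n. \tag{8}$$

*(ii) If (C3) also holds, then*

$$\lim_{n\to\infty}n^\gamma R_n=C^*:=\inf_{\lambda}\Big\{\sum_{l:\,\beta_l=\beta}\lambda_lQ_l+\Psi(\lambda)\Big\}\in(0,\infty). \tag{9}$$

Formula (9) simplifies when the target is a single curve $m_l^{(k)}$, so that $\beta=\beta_l$. Delete from $A(z)$ the rows and columns of all responses $s$ with $\beta_s>\beta_l$, and let $G(z)$ be the inverse of the remaining matrix. Let $G_{ll}(z)$ be its $r\times r$ block for response $l$, and put

$$\sigma_l^2=\int_0^{1/r}\mathrm{tr}\,G_{ll}(z)\,dz,\qquad \mathsf P(Q_l,\sigma^2)=\frac{\{(2\beta+1)Q_l\}^{1-\gamma}}{2k+1}\left\{\frac{\sigma^2(\beta-k)}{\pi(\beta+k+1)}\right\}^{\gamma}.$$

The function $\mathsf P$ is Pinsker's constant for a $k$th derivative.

**Corollary 1** *Assume (C1)–(C3), and let $Tm=m_l^{(k)}$. If no other response has order $\beta_l$, then $C^*=\mathsf P(Q_l,\sigma_l^2)$.*

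Thus smoother curves enter the constant as though they were known, and rougher curves enter as unrestricted nuisance parameters. Equally smooth curves lie between these two cases, and their effect has a threshold.

**Corollary 2** *Assume (C1)–(C3) with $r=1$, and let $Tm=m_l^{(k)}$. Then $C^*\le\mathsf P(Q_l,\sigma_l^2)$. The inequality is strict if and only if some $s\ne l$ with $\beta_s=\beta_l$ satisfies*

$$\frac{Q_s}{Q_l}<\frac1{\sigma_l^2}\int_0^1\frac{G_{ls}(t)^2}{G_{ll}(t)}\,dt. \tag{10}$$

For constant $G$, the threshold is the squared regression coefficient $(G_{ls}/G_{ll})^2$.

Next we return to the pointwise setting of XQP. Let $\mathcal F_n$ be generated by all designs and the pilot responses. Let $K$ be a density of bounded variation on $[-1,1]$. For $k\le p$, let $K_k(y)$ be entry $k$ of

$$\Big(\int u^{a+b}K(u)\,du\Big)_{0\le a,b\le p}^{-1}(1,y,\dots,y^p)^TK(y),$$

with entries numbered from zero. A local polynomial fit of degree $p$ to the curve $Z_l$ gives

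$$\widehat m_l^{(k)}(t)=\frac{k!}{h_l^{k+1}}\int K_k\Big(\frac{y-t}{h_l}\Big)Z_l(y)\,dy .$$

**Proposition 2** *Assume (C1) and (C2), and let every $m_l$ belong to $W^1$.*

*(i) Let $\sum_{i=1}^nw_i^TY_i$ be any scalar linear estimator whose weights depend only on the designs. Let $\tilde m$ and $\tilde\sigma^2$ be its mean and variance given the designs. Then, uniformly over the weights, the refitted estimator $\theta^*=\sum_{i=1}^nw_i^TZ[x_i]$ satisfies*

$$|E(\theta^*\mid\mathcal F_n)-\tilde m|\le O_P(n^{-1/6})\,\tilde\sigma,\qquad \mathrm{Var}(\theta^*\mid\mathcal F_n)\le\{1+o_P(1)\}\tilde\sigma^2 .$$

*(ii) Assume also (C3). Let $t=z_0+d/r$ with $0<z_0<1/r$. Suppose that $A$ is continuous at $z_0$ and that $m^{(p+1)}$ is continuous near $t$. Let $\Sigma_{ls}(t)$ be the $((l,d),(s,d))$ entry of $A(z_0)^{-1}$. If $h_l\to0$ and $n^{2/3}h_l\to\infty$ for each $l$, with arbitrary ratios, then*

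$$\mathrm{Bias}\{\widehat m_l^{(k)}(t)\mid\mathcal F_n\}=\frac{k!\,h_l^{p+1-k}}{(p+1)!}\Big\{m_l^{(p+1)}(t)\int y^{p+1}K_k(y)\,dy+o(1)\Big\}+o_P\{(nh_l^{2k+1})^{-1/2}\},$$

$$\mathrm{Cov}\{\widehat m_l^{(k)}(t),\widehat m_s^{(k)}(t)\mid\mathcal F_n\}=\frac{k!^2}{n(h_lh_s)^{k+1}}\Big\{\Sigma_{ls}(t)\int K_k\Big(\frac y{h_l}\Big)K_k\Big(\frac y{h_s}\Big)dy+o_P\big(\sqrt{h_lh_s}\big)\Big\}.$$

Part (i) applies to every linear combination of the components of the XQP estimator. It holds for any bandwidths and any working covariance determined by the designs, including the true one.

To see the size of the gain, take constant $V$ in the setting of (7). With the true covariance and a common bandwidth, Corollary 1 of XQP has $M(t)=\sum_jf_j(t)(V_{jj})^{-1}$ where part (ii) has $A(t)$. We always have $(V^{-1})_{jj}\succeq(V_{jj})^{-1}$, with equality only if visit $j$ is uncorrelated with the others. For $q=1$ this is the gain found by Wang (2003).

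## 4 Numerical Study

The numbers in this section are evaluations of the formulas above. They are not simulation results.

First take the design and covariance in the simulations of XQP, with time rescaled to $[0,1]$. There $J=q=3$, the times are independent and uniform, and $V=V_1\otimes V_2$. The visit covariance $V_1$ has common correlation $\rho_1$. The response covariance $V_2$ has common correlation $\rho_2$ and variances $1,2,3$. Hence

$$A=\mathrm{tr}(V_1^{-1})\,V_2^{-1},\qquad M=\sum_j\{(V_1)_{jj}\}^{-1}\,V_2^{-1}.$$

The inverse of a $3\times3$ correlation matrix with common correlation $0.8$ has diagonal entries $45/13$. When $\rho_1=0.8$, Proposition 2(ii) therefore reduces the common-bandwidth covariance of XQP to $13/45$ of its value, with the same leading bias.

Now suppose that the three curves have distinct orders. Table 1 compares the effective variance in Corollary 1 with the common-bandwidth variance constant of XQP. The minimax risk is proportional to the power $\gamma$ of the effective variance.

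**Table 1:** The ratio $\sigma_l^2/(M^{-1})_{ll}$.

| Case | $(\rho_1,\rho_2)$ | Smoothest curve | Middle curve | Roughest curve |
|---|---|---|---|---|
| I | (0.8, 0) | 0.289 | 0.289 | 0.289 |
| II | (0, 0.8) | 1 | 0.360 | 0.289 |
| III | (0.8, 0.8) | 0.289 | 0.104 | 0.083 |

If instead the three orders are equal and $\rho_2=0.8$, Corollary 2 applies. The constant for $m_1$ then falls below $\mathsf P(Q_1,\sigma_1^2)$ exactly when $Q_2<1.28\,Q_1$ or $Q_3<1.92\,Q_1$.

The joint law of the visit times also matters. Let $q=1$ and $J=2$, with unit variances and correlation $\rho$, and let $t_1$ be uniform on $[0,1/2]$. If $t_2$ is independent and uniform on $[1/2,1]$, then $\sigma_1^2=(1-\rho^2)/2$. If $t_2=t_1+1/2$, then $r=2$, $A=2V^{-1}$ and $\sigma_1^2=1/2$. The marginal designs agree, but under the fixed lag the correlation gives no minimax gain.

## 5 Concluding Remarks

Under (C1) and (C2), the proposed estimator attains the asymptotic minimax integrated risk for multivariate longitudinal means and their derivatives. Under (C3), the constant is explicit. These results give an asymptotic answer to two questions raised by XQP: how to choose the amount of smoothing, and how to handle missingness that varies with time.

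Several limitations remain. Our conditions apply to the whole time interval, the orders are integers, and $J$ and $q$ are fixed, so the high-dimensional question of XQP is still open. The lower bound uses Gaussian errors, and a known non-Gaussian law may permit a smaller risk. We do not claim a pointwise minimax constant. Finally, the sample splitting and the operator program (4) were chosen for the proofs, and their finite-sample behavior has not been studied.

## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $n$. Bounds are uniform over $\Theta$ and over the error laws. Let $P_N$ be the orthogonal projection onto $\mathbb H_N$, and put $h=n^{-1/(2\beta+1)}$.

Let $S$ project onto piecewise polynomials of degree less than $d$ on equal intervals of length $\tau$. For $k<b\le d$, the standard inverse and approximation inequalities are

$$\|(Sf)^{(k)}\|\le C\tau^{-k}\|f\|\quad(f\in L^2),\qquad \|f^{(k)}-(Sf)^{(k)}\|\le C\tau^{b-k}\|f^{(b)}\|\quad(f\in W^b), \tag{A.1}$$

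where $C$ depends only on $d$. They follow from Taylor's formula and scaling. In particular, on $\Theta$ all derivatives of $m_l$ up to order $\beta_l$ have bounded norm, and $\|m-P_Nm\|\le C/N$.

### Preliminary lemmas

**Lemma 1** *Let $\kappa\ge1$ be the smallest number such that $\kappa^{-1}V(x)\preceq\widehat V(x)\preceq\kappa V(x)$ for almost every design $x$. Then $\kappa\le C\log n$ and $E\kappa^2\to1$.*

*Proof.* The first claim follows from the clipping. Fix a small $\eta>0$ and a level $d$ at which $V$ oscillates by at most $\eta$ on each cell. Consider three events.

(a) Each cell of level $d$ with positive probability holds at least $n^{2/3}$ pilot designs. This fails with exponentially small probability.

(b) In each cell holding at least $n^{2/3}$ pilot designs, the average of $\varepsilon_i\varepsilon_i^T-V(x_i)$ has norm at most $\eta$. There are $O(\log^Jn)$ cells. By Chebyshev's inequality given the designs, this fails with probability $O(n^{-2/3}\log^Jn)$.

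(c) $\sum_{\rm pilot}|\tilde\varepsilon_i-\varepsilon_i|^2\le\eta^2n^{2/3}$. The pilot fit is an orthogonal projection of rank $O(n^{1/3})$. By (C1) and (A.1), the sum has mean at most $Cn^{1/3}+Cn\cdot n^{-2/3}$. So this fails with probability $O(n^{-1/3})$.

On (a), the cell used at almost every $x$ has level at least $d$. On all three events, the Cauchy–Schwarz inequality gives $\|\widehat V(x)-V(x)\|\le C\eta$, and the clipping is inactive for large $n$. Hence $E\kappa^2\le1+C\eta+O(n^{-1/3}\log^2n)$. ∎

Let $\mathcal I_N=P_N\mathcal IP_N$, and let $\Gamma_N$ be its inverse on $\mathbb H_N$, extended by zero. Completing the square gives

$$\langle u,(\Gamma-\Gamma_N)u\rangle=\min_{g\in\mathbb H_N}\langle g-\Gamma u,\mathcal I(g-\Gamma u)\rangle\ge0. \tag{A.2}$$

Define $X_ig=g[x_i]$ for $g\in\mathbb H_N$.

**Lemma 2** *For any fixed set of $n'\ge n/\log^3n$ subjects and all large $n$, the event*

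$$\Omega:\quad\Big(1-\frac1{\log n}\Big)n'\mathcal I_N\preceq\sum_iX_i^*V(x_i)^{-1}X_i\preceq\Big(1+\frac1{\log n}\Big)n'\mathcal I_N \tag{A.3}$$

*has probability at least $1-\exp(-n^{1/4})$. For the main sample, on $\Omega$ we have $Z=m+\Delta+\xi$, where $\Delta$ is $\mathcal F_n$-measurable, $E(\xi\mid\mathcal F_n)=0$, $E(\|\Delta\|^21_\Omega)\le Cn^{-4/3}$, and*

$$\kappa^{-1}\widehat\Gamma\preceq\mathrm{Cov}(\xi\mid\mathcal F_n)\preceq\kappa\widehat\Gamma,\qquad \frac{1-o(1)}{\kappa n'}\,\Gamma_N\preceq\widehat\Gamma\preceq\frac{\kappa\{1+o(1)\}}{n'}\,\Gamma_N . \tag{A.4}$$

*The same holds for each validation fit $Z'$, with a constant in place of $\kappa$.*

*Proof.* We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Suppose that independent positive semidefinite $D\times D$ matrices have norms at most $R$ and means summing to the identity. Then, for $0<\eta<1$, their sum differs from the identity by more than $\eta$ in norm with probability at most $2De^{-\eta^2/(3R)}$.

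Since $|X_ig|^2\le JN\|g\|^2$, this applies after normalization, with $D=qN$, $R=CN/n'$ and $\eta=1/\log n$. This proves the first claim.

On $\Omega$, the normal equations give

$$\xi=\widehat\Gamma\sum_iX_i^*\widehat V(x_i)^{-1}\varepsilon_i,\qquad \Delta=P_Nm-m+\Delta',$$

where $\Delta'$ is the fit (2) applied to the vectors $(m-P_Nm)[x_i]$. The bounds (A.4) follow from (A.3) and the definition of $\kappa$. Least squares contracts the weighted empirical norm, so

$$\|\Delta'\|^2\le\frac{C\kappa^2}{n'}\sum_i|(m-P_Nm)[x_i]|^2 .$$

The pilot sample is independent of these designs. By (C1) and Lemma 1, the right side has mean $O(N^{-2})$. ∎

The next lemma concerns any Hilbert space with a positive operator $\mathcal I$ such that $\mathcal I$ and $\Gamma=\mathcal I^{-1}$ are bounded, and any linear map $T$ from a subspace $\mathbb W$ to a Hilbert space. Regard a finite family $\Phi=(g_1,\dots,g_D)$ in $\mathbb W$ as a linear map on $\mathbb R^D$. For a nonnegative quadratic form $a$ on $\mathbb W$, put $a(\Phi)=\sum_ia(g_i)$. Define

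$$B(\Phi)=\mathrm{tr}\{(I+\Phi^*\mathcal I\Phi)^{-1}(T\Phi)^*T\Phi\}=\min_F\Big\{\sum_i\|Tg_i-Fg_i\|^2+\mathrm{tr}(F\Gamma F^*)\Big\}. \tag{A.5}$$

The minimum is attained at $F=(T\Phi)\Phi^*(\Phi\Phi^*+\Gamma)^{-1}$, and the equality is Woodbury's identity. Part (i) below is a Hilbert space form of the duality of Juditsky and Nemirovski (2018).

**Lemma 3** *(i) We have*

$$\inf\{\mathrm{tr}(F\Gamma F^*):\ \|Tg-Fg\|^2\le a(g)\text{ on }\mathbb W\}=\sup_\Phi\{B(\Phi)-a(\Phi)\}.$$

*(ii) Let $\Phi'=\Phi O$, where the columns of $O$ are an orthonormal basis of a subspace of codimension $s$. Then there is a family $\Xi=(\xi_1,\dots,\xi_s)$ in the span of $\Phi$ such that*

$$B(\Phi)-B(\Phi')=\sum_i\|T\xi_i\|^2,\qquad\sum_i\|\xi_i\|^2\le s\|\Gamma\|.$$

*Moreover, $a(\Phi')\le a(\Phi)$ and $a(\Xi)\le a(\Phi)$ for every nonnegative quadratic form $a$.*

*Proof.* (i) The inequality "$\ge$" follows from (A.5). For the converse, suppose that the supremum $w$ is finite. For $g\in\mathbb W$ and $\epsilon>0$, the set

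$$\{F:\ \mathrm{tr}(F\Gamma F^*)\le w,\ \|Tg-Fg\|^2\le a(g)+\epsilon\}$$

is weakly compact in the Hilbert–Schmidt space. It suffices to show that any finitely many of these sets, indexed by $(g_i,\epsilon_i)$, have a common point.

Minimize $\mathrm{tr}(F\Gamma F^*)$ subject to $\|Tg_i-Fg_i\|^2\le a(g_i)+\epsilon_i$. A finite rank operator agreeing with $T$ on the $g_i$ is strictly feasible, so Lagrange multipliers $\alpha_i\ge0$ exist. By (A.5) with $\Phi=(\sqrt{\alpha_i}\,g_i)$, the minimum equals $B(\Phi)-a(\Phi)-\sum_i\alpha_i\epsilon_i\le w$. It is attained, which gives the common point.

(ii) Let $H=I+\Phi^*\mathcal I\Phi$. The matrix $H^{-1}-O(O^THO)^{-1}O^T$ is positive semidefinite of rank $s$. Write it as $E_0E_0^T$ with $s$ columns, and take $\Xi=\Phi E_0$. The claims follow from $E_0E_0^T\preceq H^{-1}\preceq I$, from $OO^T\preceq I$, and from $\Xi\Xi^*\preceq\Phi H^{-1}\Phi^*\preceq\Gamma$. ∎

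**Lemma 4** *Under (C1)–(C3), the folded operator $\mathcal I$ is multiplication by $A(z)$ plus a compact operator, and $cI\preceq A(z)\preceq CI$ almost everywhere. Consequently, $\Gamma$ is multiplication by $A(z)^{-1}$ plus a compact operator.*

*Proof.* Group the visits of a subject by their times modulo $1/r$. In $\langle g,\mathcal Ig\rangle$, the terms within groups give multiplication by (6). They come from the block diagonal part of $V^{-1}$, whose eigenvalues lie in $[c,C]$. By (C1), their sum is comparable to $\|g\|^2$, which gives the bounds on $A$.

By (C3), the remaining terms define an operator $\mathcal K$ with a square-integrable kernel. Finally, $\Gamma-A^{-1}=-\Gamma\mathcal KA^{-1}$. ∎

Let $w_n(\lambda)$ be the infimum of $n^{-1}\mathrm{tr}(F\Gamma F^*)$ subject to (3). It is nonincreasing in $\lambda$. Put

$$\rho_n=\inf_{\lambda\in(0,\infty)^q}\{\lambda^TQ+w_n(\lambda)\}.$$

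**Lemma 5** *If $\mathcal I$ has the form in Lemma 4, then $n^\gamma\rho_n\to C^*\in(0,\infty)$. Under (C1) and (C2) alone, $\rho_n\asymp n^{-\gamma}$.*

*Proof.* The second claim follows from the first, applied with $\mathcal I=\mathrm{Id}$, because $c\,\mathrm{Id}\preceq\Gamma\preceq C\,\mathrm{Id}$. We prove the first in five steps.

*Step 1: continuity of $\psi$.* Since $F=\mathbf L$ is feasible, minimizers are bounded when $cI\preceq\Sigma\preceq CI$. Let $(\Sigma_i,\mu^{(i)})\to(\Sigma,\mu)$, where $\Sigma$ is positive definite and $\mu\in[0,\infty]^q$. Any limit of minimizers is feasible for $\mu$, so $\psi$ is lower semicontinuous.

Conversely, let $\mathbf L-D$ be feasible for $\mu$. Write $v=v'+v''$, where $v''$ contains the coordinates with $\mu_l=\infty$. For $0<\epsilon<1$,

$$|(1-\epsilon)Dv|^2\le(1-\epsilon)|Dv'|^2+\epsilon^{-1}|Dv''|^2 .$$

So $\mathbf L-(1-\epsilon)D$ is feasible for $\mu^{(i)}$ when $i$ is large. Hence $\psi$ is continuous.

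For positive $\lambda$, the integrand of $\Psi$ vanishes at large $\omega$, so $C^*<\infty$. Now take a nonzero column $L_l$ with $\beta_l=\beta$. Testing the constraint on that coordinate gives $\psi\ge c(|L_l|-\sqrt{\mu_l})_+^2$. Hence $\Psi(\lambda)\ge c\lambda_l^{-\alpha}$, where

$$\alpha=\frac{2k+1}{2(\beta-k)},$$

and so $C^*>0$.

*Step 2: local frequencies.* Fix a positive $\lambda$. Rescaling gives $w_n(n^{-\gamma}\lambda)=n^{-\gamma}h\,\bar w_h(\lambda)$, where

$$\bar w_h(\lambda)=\min\Big\{\mathrm{tr}(F\Gamma F^*):\ \|h^kTg-Fg\|^2\le h^{2\beta}\sum_l\lambda_la_l(g)\text{ on }\mathbb W\Big\}.$$

We work with folded functions. Divide $[0,1/r)$ into $2^d$ equal intervals $U$, with $d$ fixed for now. Let $\varphi_{Uj}$, $j\ge1$, be the nonconstant orthonormal sines and cosines on $U$. Their frequencies are $\nu_j=2\pi\lceil j/2\rceil/|U|$. The functions $\tilde\varphi_{Uj}=\nu_j^{-k}\varphi_{Uj}^{(k)}$ are also orthonormal.

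Let $g_{Uj}\in\mathbb R^{qr}$ be the coefficients of $g$. Let $\mathcal I_{Uj}$ and $\Gamma_{Uj}$ be the corresponding diagonal blocks of $\mathcal I$ and $\Gamma$. By compactness and the Riemann–Lebesgue lemma, as $j\to\infty$ these blocks tend to the averages over $U$ of $A$ and of $A^{-1}$, respectively. Define

$$\mu_{j,l}=\lambda_l(h\nu_j)^{2(\beta-k)}\nu_j^{2(\beta_l-\beta)},$$

$$s_h^+=\sum_{U,j}(h\nu_j)^{2k}\psi(\Gamma_{Uj},\mu_j),\qquad s_h^-=\sum_{U,j}(h\nu_j)^{2k}\psi(\mathcal I_{Uj}^{-1},\mu_j).$$

There is a constant $\omega_0$ such that the zero matrix is feasible for $\mu_j$ whenever $h\nu_j>\omega_0$. If $h\nu_j\to\omega>0$, then $\mu_j\to\mu(\lambda,\omega)$.

Write each sum as an integral by setting $j=\lceil|U|\omega/(\pi h)\rceil$. By Step 1 and dominated convergence, $hs_h^\pm\to\Psi_d^\pm$. Here $\Psi_d^+$ is $\Psi(\lambda)$ with $A^{-1}$ replaced by its average over $U$, and $\Psi_d^-$ is $\Psi(\lambda)$ with $A$ replaced by its average over $U$. By Lebesgue's differentiation theorem and dominated convergence, both tend to $\Psi(\lambda)$ as $d\to\infty$.

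*Step 3: upper bound.* Let $F_{Uj}$ attain $\psi(\Gamma_{Uj},\mu_j)$, and put

$$F^0g=\sum_{U,j}(h\nu_j)^kF_{Uj}\,g_{Uj}\,\tilde\varphi_{Uj}.$$

Then $\|F^0\|=O(1)$ and $\mathrm{tr}(F^0\Gamma F^{0*})=s_h^+=O(1/h)$.

We correct for nonperiodicity by polynomials, as in Eubank and Speckman (1990). Let $\mathcal P$ be the space of folded functions that are polynomials of degree at most $\max_l\beta_l$ on each $U$. Its dimension does not depend on $h$.

Given $g\in\mathbb W$, consider one coordinate of response $l$ on one interval. Subtract the polynomial of degree at most $\beta_l$ that has the same mean, and the same increments across the interval of the derivatives of orders $0,\dots,\beta_l-1$. This centers the derivative of order $\beta_l$, so it does not increase the norm of that derivative. Thus $g=g^{\mathcal P}+\tilde g$, where $g^{\mathcal P}\in\mathcal P$ and $\tilde g$ is periodic with mean zero on each $U$. By Parseval's identity,

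$$\|(h^kT-F^0)\tilde g\|^2\le h^{2\beta}\sum_l\lambda_la_l(g).$$

Fix $\epsilon>0$. Let $F^1=h^kTS$, where $S$ in (A.1) uses degrees below $\max_l\beta_l$ and a mesh asymptotic to a sufficiently small multiple of $h$. Then $\|F^1\|=O(1)$ and

$$\|(h^kT-F^1)g\|^2\le\epsilon h^{2\beta}\sum_la_l(g).$$

Let $\Pi$ project onto $(h^kT-F^0)\mathcal P$, and set $F=F^0+\Pi(F^1-F^0)$. Then

$$(h^kT-F)g=(\mathrm{Id}-\Pi)(h^kT-F^0)\tilde g+\Pi(h^kT-F^1)g.$$

The two terms are orthogonal, so $F$ is feasible in $\bar w_h(\lambda+\epsilon\mathbf 1)$. The operator $F-F^0$ has bounded rank and bounded norm, so $\mathrm{tr}(F\Gamma F^*)=s_h^++O(h^{-1/2})$. Letting $h\to0$ and then $d\to\infty$ gives

$$\limsup h\,\bar w_h(\lambda+\epsilon\mathbf 1)\le\Psi(\lambda). \tag{A.6}$$

*Step 4: lower bound.* For each $(U,j)$ with $h\nu_j\le\omega_0$, apply Lemma 3(i) in $\mathbb R^{qr}$. Use the information $\mathcal I_{Uj}$, the target $(h\nu_j)^k\mathbf L$, and the form $h^{2\beta}\sum_l\lambda_l\nu_j^{2\beta_l}|v_l|^2$. Choose a family that comes within $h$ of the supremum, and multiply its vectors by $\varphi_{Uj}$. Let $\Phi$ be the union of these families.

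Compute $B$ with target $h^kT$, and put $a=h^{2\beta}\sum_l\lambda_la_l$, with piecewise derivatives. The matrix $(T\Phi)^*T\Phi$ is block diagonal. A diagonal block of the inverse of a positive definite matrix dominates the inverse of the corresponding block. Hence

$$B(\Phi)-a(\Phi)\ge s_h^--O(1).$$

Restrict $\Phi$ to the combinations whose one-sided derivatives of orders $0,\dots,\max_l\beta_l-1$ vanish at the ends of every $U$. This imposes $O(1)$ linear conditions, and the restricted family lies in $\mathbb W$. On the span of $\Phi$, the map $h^kT$ has norm at most $\omega_0^k\|L\|$. By Lemma 3(ii), the restriction lowers $B-a$ by at most $O(1)$. Lemma 3(i) now gives $\bar w_h(\lambda)\ge s_h^--O(1)$, and therefore

$$\liminf h\,\bar w_h(\lambda)\ge\Psi(\lambda). \tag{A.7}$$

*Step 5: optimization.* We have $n^\gamma\rho_n=\inf_\lambda\{\lambda^TQ+h\bar w_h(\lambda)\}$. The function $\Psi$ does not involve the $\lambda_l$ with $\beta_l\ne\beta$, so (A.6) gives $\limsup n^\gamma\rho_n\le C^*$.

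Near-minimizers are therefore bounded. Along any subsequence on which they tend to some $\lambda^*$, monotonicity and (A.7) give

$$\liminf n^\gamma\rho_n\ge\lambda^{*T}Q+\Psi(\lambda^*+\epsilon\mathbf 1)\ge C^*-\epsilon\sum_lQ_l .$$

Let $\epsilon\to0$. ∎

### Proof of Proposition 1

By Lemma 5, it suffices to prove

$$\{1-o(1)\}\rho_n\le R_n\le\sup E\|\widehat\theta-Tm\|^2\le\{1+o(1)\}\rho_n .$$

*Upper bound.* Choose $\lambda$ with $\lambda^TQ+w_n(\lambda)\le\rho_n+1/n$. For large $n$, the true $\boldsymbol\beta$ is on the grid of Step 3 in Section 2, and there is a grid point $\lambda'$ with

$$\lambda_l\le\lambda_l'\le(1+1/\log n)\lambda_l+1/n .$$

Let $F=\widehat F_{\boldsymbol\beta,\lambda'}$, and let $\hat w$ be its value in (4). On the event $\Omega$ for the main sample, (A.2) and (A.4) give

$$\hat w\le\kappa\{1+o(1)\}w_n(\lambda),\qquad\|F\|^2\le\hat w\,n\log n .$$

By (3) and Lemma 2, on $\Omega$,

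$$E(\|FZ-Tm\|^2\mid\mathcal F_n)\le\{(\lambda'^TQ)^{1/2}+\|F\Delta\|\}^2+\kappa\hat w .$$

Also $E(\|F\Delta\|^21_\Omega)\le C\rho_nn^{-1/3}\log^2n$. Since $FZ\in\mathcal L$ and $E\kappa^2\to1$, it follows that

$$E\big(\|Tm-\Pi_{\mathcal L}Tm\|^21_\Omega\big)\le\{1+o(1)\}\rho_n. \tag{A.8}$$

Next, condition on the pilot and main samples, so that $\mathcal L$ is fixed. Let $k<b\le\beta$. By (A.1),

$$\|TS_b\|^2\le Cn^{k/b},\qquad\|TS_bm-Tm\|^2\le Cn^{-(b-k)/b}.$$

Apply Lemma 2 to one validation group, with event $\Omega'$. The noise is projected onto a space of dimension $O(\log^{3q}n)$, so

$$E\big(\|\Pi_{\mathcal L}(TS_bZ'-Tm)\|^21_{\Omega'}\big)\le Cn^{-(b-k)/b}\log^{3q+3}n .$$

This is of smaller order than the square of the tolerance in (5). Thus, for large $n$, the curve $\Pi_{\mathcal L}Tm$ violates (5) in a given group with probability at most $1/4$. The groups are independent. By Hoeffding's inequality, this curve is accepted at all levels $k+1,\dots,\beta$, except with probability at most $\beta\exp(-\log^2n/8)$.

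On that acceptance event, $\hat b\ge\beta$, so the selected $f$ is also accepted at level $\beta$. Two majorities share a group, and hence

$$\|f-\Pi_{\mathcal L}Tm\|^2\le4n^{-\gamma}/\log^2n=o(\rho_n).$$

Combine this with (A.8) by Pythagoras' theorem. For large $n$, the final projection cannot increase the loss, and it bounds the loss by $4n^2$. The exceptional events therefore contribute $o(\rho_n)$.

*Lower bound.* Take Gaussian errors. Let $B_n$ be (A.5) with $n\mathcal I$ in place of $\mathcal I$, and define

$$\varrho(Q)=\sup\{B_n(\Phi):\ a_l(\Phi)\le Q_l\text{ for all }l\}.$$

This function is nonnegative and nondecreasing on $[0,\infty)^q$, and it is finite by Lemma 3(i). It is also concave: concatenate $\sqrt u\,\Phi_1$ and $\sqrt{1-u}\,\Phi_2$, and use the second form of (A.5).

Let $\lambda\ge0$ be a supergradient at the interior point $Q$. Then, for all $\Phi$,

$$B_n(\Phi)-\sum_l\lambda_la_l(\Phi)\le\varrho(Q)-\lambda^TQ .$$

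Lemma 3(i) and the monotonicity of $w_n$ give $\rho_n\le\varrho(Q)$. So for $0<\eta<1/2$, concavity provides a family $\Phi$ with

$$a_l(\Phi)\le(1-\eta)Q_l\ \text{ for all }l,\qquad B_n(\Phi)\ge(1-2\eta)\rho_n .$$

We remove a few directions so that the associated Gaussian prior concentrates on $\Theta$. The matrix of the form $\zeta\mapsto a_l(\Phi\zeta)$ has trace at most $Q_l$, so at most $\log^2n$ of its eigenvalues exceed $Q_l/\log^2n$. Require $\zeta$ to be orthogonal to the corresponding eigenvectors, for every $l$.

Also fix an integer $R$ with $R^2\ge\max_lQ_l/Q_0$. Require the derivatives of $(\Phi\zeta)_l$ of orders $0,\dots,\beta_l-1$ to vanish at $0,1/R,\dots,(R-1)/R$. Poincaré's inequality then gives

$$\|(\Phi\zeta)_l\|^2\le R^{-2}a_l(\Phi\zeta). \tag{A.9}$$

Let $\Phi'$ be the restricted family. The codimension is $O(\log^2n)$. Apply Lemma 3(ii), and bound each $\|T\xi_i\|$ by (A.1) with $\tau\asymp h/\log n$. This gives

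$$B_n(\Phi)-B_n(\Phi')\le C\big\{\tau^{-2k}n^{-1}\log^2n+\tau^{2(\beta-k)}\big\}=o(n^{-\gamma}).$$

Use the prior $m=\Phi'\zeta$, where $\zeta$ is standard normal and independent of the designs. For positive semidefinite $H$, Lemma 1 of Laurent and Massart (2000) gives

$$\Pr\big\{\zeta^TH\zeta>\mathrm{tr}H+2(y\,\mathrm{tr}H^2)^{1/2}+2y\|H\|\big\}\le e^{-y}.$$

The matrix of $a_l(\Phi'\zeta)$ has trace at most $(1-\eta)Q_l$ and norm at most $Q_l/\log^2n$. Taking $y=\eta^2\log^2n/16$ and using (A.9), we obtain

$$\Pr(m\notin\Theta)\le q\exp(-\eta^2\log^2n/16).$$

Given the designs, the model is Gaussian and linear in $\zeta$. The posterior precision has mean $I+n\Phi'^*\mathcal I\Phi'$. By convexity of the matrix inverse, the Bayes risk is at least $B_n(\Phi')$.

In computing $R_n$, we may restrict estimators to a fixed ball containing $T\Theta$. Under the prior, $E\|Tm\|^4\le C$, by (A.1) and (A.9). The Cauchy–Schwarz inequality then gives

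$$R_n\ge B_n(\Phi')-C\Pr(m\notin\Theta)^{1/2}\ge\{1-2\eta-o(1)\}\rho_n .$$

Let $\eta\to0$. ∎

### Proof of Corollary 1

In the definition of $\psi$, the columns of $F$ for smoother responses are unconstrained, and those for rougher responses must vanish. Minimizing over the unconstrained columns replaces $A^{-1}$ by its Schur complement, which is $G$.

It remains to minimize $\mathrm{tr}(F_lG_{ll}F_l^T)$ subject to $\|I_r-F_l\|\le\sqrt{\mu_l}$. Every singular value of a feasible $F_l$ is at least $(1-\sqrt{\mu_l})_+$, and that multiple of $I_r$ is feasible. Thus $\psi=(1-\sqrt{\mu_l})_+^2\,\mathrm{tr}\,G_{ll}$. With $\alpha$ as in Lemma 5,

$$\frac1\pi\int_0^\infty\omega^{2k}\big(1-\sqrt\lambda\,\omega^{\beta-k}\big)_+^2\,d\omega=c_0\lambda^{-\alpha},\qquad c_0=\frac{2(\beta-k)^2}{\pi(2k+1)(\beta+k+1)(2\beta+1)}. \tag{A.10}$$

The function $\lambda Q_l+c_0\sigma_l^2\lambda^{-\alpha}$ is minimized at the solution $\lambda_0$ of $Q_l=\alpha c_0\sigma_l^2\lambda_0^{-\alpha-1}$. Its minimum is $\mathsf P(Q_l,\sigma_l^2)$. ∎

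### Proof of Corollary 2

Let $\mathcal E=\{s:\beta_s=\beta_l\}$, and let $\boldsymbol e_s$ denote unit vectors. The same reduction gives

$$\psi=\min\Big\{(\boldsymbol e_l-v)^TG_{\mathcal{EE}}(\boldsymbol e_l-v):\ \sum_{s\in\mathcal E}v_s^2/\mu_s\le1\Big\}.$$

Taking $v$ proportional to $\boldsymbol e_l$ and letting the other multipliers tend to zero shows that $C^*\le\mathsf P(Q_l,\sigma_l^2)$.

Put $\chi_s=G_{ls}/G_{ll}$. Let $\tau_s=\sigma_l^{-2}\int G_{ll}\chi_s^2$, which is the right side of (10). Note that $\tau_l=1$. Two applications of the Cauchy–Schwarz inequality give

$$\psi\ge\min_vG_{ll}(1-\chi^Tv)^2\ge G_{ll}\Big\{1-\omega^{\beta-k}\Big(\sum_{s\in\mathcal E}\lambda_s\chi_s^2\Big)^{1/2}\Big\}_+^2 ,$$

where the minimum is over feasible $v$. By (A.10) and Jensen's inequality, $\Psi(\lambda)\ge c_0\sigma_l^2\bar\lambda^{-\alpha}$, where $\bar\lambda=\sum_{s\in\mathcal E}\lambda_s\tau_s$. If (10) fails for every $s$, then $\sum_{s\in\mathcal E}\lambda_sQ_s\ge\bar\lambda Q_l$, and so $C^*\ge\mathsf P(Q_l,\sigma_l^2)$.

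Now suppose that (10) holds for some $s$. Take $\lambda_l=\lambda_0$, $\lambda_s=\epsilon$, and all other multipliers equal to $\epsilon^2$. Put $\Lambda=\lambda_0+\epsilon\chi_s^2$. When $\omega^{\beta-k}\ge\lambda_0^{-1/2}$, use $v=\boldsymbol e_l$. Otherwise use the feasible vector

$$v=\min(\omega^{\beta-k},\Lambda^{-1/2})\,\Lambda^{-1/2}(\lambda_0\boldsymbol e_l+\epsilon\chi_s\boldsymbol e_s).$$

Its objective value is

$$G_{ll}(1-\chi^Tv)^2+v_s^2(G_{ss}-G_{ls}^2/G_{ll})=G_{ll}(1-\omega^{\beta-k}\Lambda^{1/2})_+^2+O(\epsilon^2).$$

Hence $\Psi(\lambda)\le c_0\int G_{ll}\Lambda^{-\alpha}+O(\epsilon^2)$. Expanding in $\epsilon$ and using the equation for $\lambda_0$ gives

$$C^*\le\mathsf P(Q_l,\sigma_l^2)+\epsilon(Q_s-Q_l\tau_s)+O(\epsilon^2).$$

For small $\epsilon$, this is below $\mathsf P(Q_l,\sigma_l^2)$. ∎

### Proof of Proposition 2

(i) Work on the events (A.3) for the main sample and for the full sample. Let $u=\sum_iX_i^*w_i$, so that $\theta^*=\langle u,Z\rangle$. For $g\in\mathbb H_N$, the Cauchy–Schwarz inequality gives

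$$\langle u,g\rangle^2\le\tilde\sigma^2\sum_ig[x_i]^TV(x_i)^{-1}g[x_i]\le\{1+o(1)\}\,n\tilde\sigma^2\langle g,\mathcal Ig\rangle .$$

Taking $g=\Gamma_Nu$ gives $n^{-1}\langle u,\Gamma_Nu\rangle\le\{1+o(1)\}\tilde\sigma^2$. The variance bound follows from (A.4) and Lemma 1.

The difference of the means is $\sum_iw_i^T\Delta[x_i]$. By (A.3), its square is at most

$$C\tilde\sigma^2\Big\{\sum_i|(m-P_Nm)[x_i]|^2+n\|\Delta'\|^2\Big\}=\tilde\sigma^2O_P(n^{-1/3}).$$

(ii) Let $u_l(y)=h_l^{-1/2}K_k\{(y-t)/h_l\}\boldsymbol e_l$. Then $\|u_l\|=O(1)$ and

$$\widehat m_l^{(k)}(t)=k!\,h_l^{-k-1/2}\langle u_l,Z\rangle .$$

We have $\int y^jK_k(y)\,dy=1(j=k)$ for $j\le p$, and $\langle u_l,\Delta\rangle=O_P(n^{-2/3})$. Taylor's formula now gives the bias.

Let $g^l$ be the function whose folded version is $A(z_0)^{-1}$ times that of $u_l$. It has bounded norm and its support has measure tending to zero, so it tends weakly to zero. By Lemma 4 and continuity of $A$ at $z_0$, we have $\|\mathcal Ig^l-u_l\|\to0$. Hence $\|\Gamma u_l-g^l\|\to0$.

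The total variation of $g^l$ is $O(h_l^{-1/2})$, so $\|g^l-P_Ng^l\|^2=O\{1/(Nh_l)\}\to0$. By (A.2) and polarization,

$$\langle u_l,\Gamma_Nu_s\rangle=\langle u_l,g^s\rangle+o(1)=\frac{\Sigma_{ls}(t)}{\sqrt{h_lh_s}}\int K_k\Big(\frac y{h_l}\Big)K_k\Big(\frac y{h_s}\Big)dy+o(1).$$

Applying the two-sided bounds (A.4) to $u_l\pm u_s$ gives the covariance. ∎

## References

Cai TT and Yuan M, Optimal estimation of the mean function based on discretely sampled functional data: phase transition. Ann. Statist. 2011; 39: 2330–2355.

Chen K, Fan J and Jin Z, Design-adaptive minimax local linear regression for longitudinal/clustered data. Statistica Sinica 2008; 18: 515–534.

Chen K and Jin Z, Local polynomial regression analysis of clustered data. Biometrika 2005; 92: 59–74.

Efromovich S and Pinsker M, Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression. Statistica Sinica 1996; 6: 925–942.

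Eubank RL and Speckman P, Curve fitting by polynomial-trigonometric regression. Biometrika 1990; 77: 1–9.

Gupta N and Sriperumbudur BK, Minimax optimal estimation of mean and covariance functions with spectral regularization. arXiv:2603.18311; 2026.

Horowitz J, Klemelä J and Mammen E, Optimal estimation in additive regression models. Bernoulli 2006; 12: 271–298.

Juditsky A and Nemirovski A, Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. Ann. Statist. 2018; 46: 1603–1629.

Laurent B and Massart P, Adaptive estimation of a quadratic functional by model selection. Ann. Statist. 2000; 28: 1302–1338.

Lepski OV, On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. 1990; 35: 454–466.

Lin X, Wang N, Welsh AH and Carroll RJ, Equivalent kernels of smoothing splines in nonparametric regression for clustered/longitudinal data. Biometrika 2004; 91: 177–193.

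Matsuda T, Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840; 2022.

Nemirovski A, Topics in non-parametric statistics. Lecture Notes in Mathematics 1738. Springer, Berlin; 2000.

Nemirovsky AS and Yudin DB, Problem Complexity and Method Efficiency in Optimization. Wiley, New York; 1983.

Nussbaum M, Spline smoothing in regression models and asymptotic efficiency in $L_2$. Ann. Statist. 1985; 13: 984–997.

Patilea V and Saidi M, Optimal estimation and goodness-of-fit testing of the mean for sparse longitudinal functional data. arXiv:2609.19889; 2026.

Pinsker MS, Optimal filtering of square-integrable signals in Gaussian noise. Problems Inform. Transmission 1980; 16: 120–133.

Tropp JA, User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 2012; 12: 389–434.

Wang N, Marginal nonparametric kernel regression accounting for within-subject correlation. Biometrika 2003; 90: 43–52.

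Wang Y, Guo W and Brown MB, Spline smoothing for bivariate data with applications to association between hormones. Statistica Sinica 2000; 10: 377–397.

Welsh AH and Yee TW, Local regression for vector responses. J. Statist. Plann. Inference 2006; 136: 3007–3031.

Xiang D, Qiu P and Pu X, Nonparametric regression analysis of multivariate longitudinal data. Statistica Sinica 2013; 23: 769–789.
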